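\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\BB}{\mathbb B}
\newcommand{\cF}{\mathcal F}
\newcommand{\cX}{\mathcal X}
\newcommand{\cM}{\mathcal M}
\newcommand{\cK}{\mathcal K}
\DeclareMathOperator{\Lap}{Lap}
\DeclareMathOperator{\clip}{clip}
\allowdisplaybreaks

\title{\bf The Price of Differential Privacy in Covariate Balancing over Arbitrary Function Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Covariate balancing weights are fitted jointly to all the covariates and treatments in a study, so one record can move every weight. We determine how much this dependence costs under differential privacy. For any bounded class of outcome regressions, we construct an $\epsilon$-differentially private confidence interval for the average treatment effect that is valid in finite samples at every design. It needs no overlap, no propensity model, and no bound on the dimension. Its length is at most that of the best nonprivate bias-aware Hoeffding interval plus an explicit privacy term. For kernel balancing and for balancing a large dictionary of features, the estimator is optimal up to logarithms at every design, even against competitors that treat the covariates and treatments as public. In general the cost is governed by the type $p\in[1,2]$ of the norm that measures imbalance. On balanced samples it is $n^{-1}(n/\epsilon^2)^{1/(2+p)}$ up to logarithms, and we prove matching lower bounds under random sampling with strict overlap. The critical budget for root-$n$ estimation is thus $n^{-p/4}$, and the worst cost over all classes is $(n\epsilon)^{-2/3}$. The results concern statistical limits, and the procedure does not run in polynomial time.
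\end{abstract}

\section{Introduction}
Observational studies often use confidential records, and differential privacy (DP) is the standard way to limit what a published estimate reveals about them \citep{Dwork2014}. A private causal analysis must protect the outcomes. It must also protect the covariates and treatments from which the adjustment for confounding is computed.

Covariate balancing is an attractive way to make this adjustment. The analyst specifies a class of functions and chooses weights that nearly equalize their averages between each treatment group and the whole sample \citep{Zubizarreta2015,Athey2018,Hazlett2020,Kallus2020,Hirshberg2021}. If the class contains the outcome regression, the remaining imbalance bounds the bias. Small weights with small imbalance therefore guarantee an accurate estimate, however large the class is and however treatment was assigned. For convex classes this guarantee is nearly minimax at each design \citep{Donoho1994,Armstrong2021}.

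\citet{Ohnishi2024} brought covariate balancing into DP and identified the obstacle, which is that replacing one record changes the weights of all the others. They avoid it by privatizing a logistic propensity parameter before computing any weights. For a correct model of fixed dimension, they obtain the optimal error rate $n^{-1/2}+(n\epsilon)^{-1}$ and hence the critical budget $\epsilon=n^{-1/2}$. Their extension to $d$ orthonormal features requires at least $d^{3/2}=o(\sqrt n\,\epsilon)$. They leave open the use of richer bases, finite-sample coverage under weak overlap, and private balance diagnostics. Behind these problems lies one question. If good balancing weights exist for the data at hand, can a private analyst achieve the accuracy that they promise?

We answer this question with three results. First, we give an $\epsilon$-DP interval for an arbitrary bounded outcome class (Theorem~\ref{thm:main}). It has finite-sample coverage at every design, and its length competes with every choice of weights, with leading constant one. For bounded weights and any class whatsoever, the extra length is $o(n^{-1/2})$ once $\epsilon\gg n^{-1/4}\log^{5/2}n$.

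Second, we show that hiding the design is free, up to logarithms, for classes of type 2 (Theorem~\ref{thm:design}). These include all bounded-kernel Hilbert balls and convex hulls of polynomially many features. At every design and every budget, a single private estimator matches the minimax risk of an analyst who knows the design and protects only the outcomes.

Finally, we show that hiding the design is not free in general, and we find its price (Theorem~\ref{thm:minimax}). Suppose that imbalance in an unrestricted number of features is measured in $\ell_p$, $1\le p\le2$. Suppose also that overlap is strict and that the sample can be balanced exactly by weights between one and three. Up to logarithms, the minimax error is
\begin{equation}\label{eq:rate}
r_{n,\epsilon}(p)=\frac1{\sqrt n}+\frac1{n\epsilon}+\frac1n\Big(\frac n{\epsilon^2}\Big)^{1/(2+p)}.
\end{equation}
The last term is absent when the design is public. For $p=1$ it equals $(n\epsilon)^{-2/3}$, so at $\epsilon=n^{-1/2}$ the error rises from $n^{-1/2}$ to $n^{-1/3}$. Both bounds extend to general Banach spaces through their type.

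Section~\ref{sec:prelim} sets out the framework, and Section~\ref{sec:method} presents the procedure and its guarantees. The supplement contains all proofs.

\subsection{Current Literature}
Most private methods for observational studies rely on overlap and an estimated propensity score. \citet{Lee2019} and \citet{Stewardson2026} privatize a propensity fit and then weight or stratify. \citet{Guha2025} and \citet{Lebeda2025} aggregate fits from disjoint subsamples, and \citet{Schroder2025} privatize a doubly robust estimator. The last two papers allow flexible nuisance estimators, with asymptotic guarantees that depend on their convergence. Closest to our problem, besides \citet{Ohnishi2024}, is the work of \citet{LeeChen2026}, who bound the sensitivity of several balancing schemes in order to learn treatment rules. To our knowledge, no earlier work gives optimality at each design or identifies the last term of \eqref{eq:rate}. We model the outcome regression, whereas \citet{Ohnishi2024} model the propensity score, so neither set of assumptions contains the other.

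Several of our tools are known. The second stage of our procedure is a fixed-sample-size version of the privacy wrapper of \citet{Linder2025}, which builds on \citet{Fang2022}. It is accurate for statistics that are stable under worst-case deletions. Such stability has been studied for least squares under leverage or distributional conditions \citep{Brown2024,Azar2025}. Our main technical contribution is to prove it for balancing weights with no condition on the design. The proof uses a martingale smoothing in the manner of \citet{Pisier1975} and Maurey's sampling argument \citep{Pisier1981}. Martingale type plays a related role in online learning \citep{Srebro2011}. Tuning uses the generalized exponential mechanism of \citet{Raskhodnikova2016}.

Our lower bounds use the coupling principle of \citet{Acharya2018} and Poisson moment matching \citep{Wu2016}, which \citet{Zeng2024} applied to discrete confounders. In our construction the treatment effect is easy to estimate without privacy. Moment matching serves to close off one of two routes to the effect, and privacy closes off the other.

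\section{Preliminaries}\label{sec:prelim}
\subsection{Notation and Causal Estimands}
The database $D$ has a public number $n\ge2$ of records $(X_i,Z_i,Y_i)$. The covariate $X_i$ lies in an arbitrary set $\cX$, the treatment is $Z_i\in\{0,1\}$, and the outcome is $Y_i\in[-1,1]$. We call $\xi=(X_i,Z_i)_{i\le n}$ the design. Let $\cF$ be a nonempty public class of functions from $\cX\times\{0,1\}$ to $[-1,1]$.

\begin{assumption}[Outcome class]\label{asmp}
Given $\xi$, the outcomes are independent and $\E(Y_i\mid\xi)=f(X_i,Z_i)$ for some $f\in\cF$.
\end{assumption}

Under unconfoundedness, $f(x,z)$ is the conditional mean of the potential outcome $Y(z)$. Our target is the average treatment effect (ATE) at the sampled covariates,
\[
\tau_\xi=\frac1n\sum_{i=1}^n\{f(X_i,1)-f(X_i,0)\}\in[-2,2].
\]
For iid records with law $P$, the population ATE $\tau(P)=\E\tau_\xi$ satisfies $\E|\tau_\xi-\tau(P)|\le2/\sqrt n$. Except in Section~\ref{sec:minimax} and Appendix~\ref{app:minimax}, probabilities are conditional on $\xi$ unless stated otherwise. We write $[n]=\{1,\dots,n\}$ and $\ell=\log(4n+1)$.

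\subsection{Covariate Balancing}
Let $\cM$ be the space of finitely supported signed measures on $\cX\times\{0,1\}$. For $u\in\cM$, let $|u|$ be the sum of its absolute masses, and set $u(f)=\int f\,du$ and $\|u\|_\cF=\sup_{f\in\cF}|u(f)|$. Thus $\|u\|_\cF\le|u|$. Each unit contributes an observation $a_i$ and a contrast $b_i$, and signed weights $w\in\R^n$ have imbalance $I_\xi(w)$, where
\[
a_i=\delta_{(X_i,Z_i)},\qquad b_i=\delta_{(X_i,1)}-\delta_{(X_i,0)},\qquad
I_\xi(w)=\Big\|\sum_{i=1}^n(b_i-w_ia_i)\Big\|_\cF .
\]
In this convention controls typically have negative weights. Let $z_\alpha=\{2\log(2/\alpha)\}^{1/2}$. For weights that depend only on $\xi$, Hoeffding's inequality shows that the bias-aware interval
\begin{equation}\label{eq:nonprivate}
\frac1n\sum_{i=1}^nw_iY_i\ \pm\ \frac{I_\xi(w)+z_\alpha\|w\|_2}{n}
\end{equation}
covers $\tau_\xi$ with probability at least $1-\alpha$. This is our nonprivate benchmark. The privacy cost will depend on $\cF$ only through the following property.

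\begin{definition}[Type]\label{def:type}
For $1\le p\le2$ and $\kappa\ge1$, the class $\cF$ has type $(p,\kappa)$ if
\[
\E\Big\|\sum_td_t\Big\|_\cF\le\kappa\Big(\sum_t\E|d_t|^p\Big)^{1/p}
\]
for every finite $\cM$-valued martingale difference sequence $(d_t)$ on a finite probability space.
\end{definition}

Every class has type $(1,1)$ by the triangle inequality, so this is not a restriction. Kernel balancing takes $\cF$ to be the unit ball of a reproducing kernel Hilbert space. If the kernel is bounded by one, orthogonality of martingale differences gives type $(2,1)$. Controlling the largest mean difference among $N$ features bounded by one corresponds to their symmetric convex hull. This class has type $(2,C\sqrt{\log2N})$, by the inequality $\E\|\sum_t v_t\|_q^2\le(q-1)\sum_t\E\|v_t\|_q^2$ for martingale differences in $\R^N$ with $q=\max(2,\log N)$ \citep{Pinelis1994}. A H\"older ball on $[0,1]^d$ with smoothness above $d/2$ lies in a Sobolev Hilbert ball with bounded kernel, and so it also has type 2.

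\subsection{Differential Privacy}
Two databases are adjacent if they differ in one record.

\begin{definition}[$\epsilon$-Differential Privacy]
A randomized map $T$ is $\epsilon$-DP if $\Pr\{T(D)\in A\}\le e^\epsilon\Pr\{T(D')\in A\}$ for all adjacent $D,D'$ and all measurable $A$.
\end{definition}

We assume $0<\epsilon\le1$ and use the following standard facts \citep{McSherry2007,Dwork2014}. The sensitivity of a statistic is its largest change between adjacent databases. Adding Laplace noise $\Lap(\Delta/\epsilon)$ to a statistic of sensitivity $\Delta$ is $\epsilon$-DP. If each of $N$ scores $q(t)$ has sensitivity one, then sampling $t$ with probability proportional to $\exp\{\epsilon q(t)/2\}$ is $\epsilon$-DP. The sampled score falls at least $s$ below the maximum with probability at most $Ne^{-\epsilon s/2}$. Budgets add under adaptive composition. Finally, the outputs of an $\epsilon$-DP map on adjacent databases are within $\epsilon$ in total variation.

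\section{Methodologies}\label{sec:method}
\subsection{Overview of the Private Balancing Procedure}
The procedure never releases weights or a fitted model. Its first stage uses only the design. It selects three tuning parameters and releases the half-length of the interval. Its second stage considers all balancing estimates obtained by deleting $k\asymp\epsilon^{-1}\log n$ records and refitting. It privately returns a value between the smallest and the largest of them.

The difficulty is to show that all these refitted estimates are accurate. The worst deletion depends on the outcomes, so the refitted weights can be correlated with the outcome noise. We show that any deletion is equivalent to keeping every unit and shifting the balancing target by a sparse measure. We then approximate these shifts by much sparser ones and apply a chaining argument.

\subsection{Private Point and Interval Estimators}
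\subsubsection{Balancing Weights under Deletion}
Fix public $(p,\kappa)$ for which $\cF$ has type $(p,\kappa)$. We first smooth the imbalance.

\begin{lemma}[Smoothed imbalance]\label{lem:smooth}
For $\sigma>0$, let $L_\sigma=\kappa^p\sigma^{1-p}$. There is a convex function $\Phi_\sigma:\cM\to\R$, not depending on the data, such that for all $u,v\in\cM$,
\begin{equation}\label{eq:smooth1}
\|u\|_\cF\le\Phi_\sigma(u)\le\|u\|_\cF+\sigma,\qquad|\Phi_\sigma(u)-\Phi_\sigma(v)|\le\|u-v\|_\cF.
\end{equation}
For independent, centered, finitely valued $d_1,\dots,d_m$ in $\cM$, it also satisfies
\begin{equation}\label{eq:smooth2}
\E\Phi_\sigma\Big(u+\sum_td_t\Big)\le\Phi_\sigma(u)+L_\sigma\sum_t\E|d_t|^p.
\end{equation}
\end{lemma}
The proof is in Appendix~\ref{app:smooth}. Any function with these properties may be used. For $p=\kappa=1$ one can take $\|u\|_\cF$ itself, and for kernel balancing one can take $(\|u\|_\cF^2+\sigma^2)^{1/2}$.

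Let $\theta=(M,\sigma,\lambda)$ consist of a weight cap $M\ge1$, a smoothing level $\sigma>0$, and a penalty $\lambda>0$. For $S\subset[n]$, let $w^S$ be the unique solution of
\begin{equation}\label{eq:weights}
\min_{w\in[-M,M]^{[n]\setminus S}}\ \Phi_\sigma\Big(\sum_{i\notin S}(b_i-w_ia_i)\Big)+\frac\lambda2\sum_{i\notin S}w_i^2.
\end{equation}
The statistic $T_S=\sum_{i\notin S}w_i^SY_i$ does not depend on the records in $S$. Write $V_\theta(\xi)$ for the value of \eqref{eq:weights} when $S=\emptyset$. Given $k$ and $\alpha$, define
\begin{equation}\label{eq:R}
B_\theta=\Big(\frac{L_\sigma M^p}\lambda\Big)^{1/2},\qquad
R_\theta(\xi)=V_\theta(\xi)+\frac{z_\alpha^2}{2\lambda}+7kM+105\,k\ell^{3/2}B_\theta .
\end{equation}

\begin{proposition}[Accuracy under all deletions]\label{prop:deletion}
Suppose that Assumption~\ref{asmp} holds. For every design, every $\theta$, every integer $1\le k<n$, and every $\alpha\in[1/n,1)$,
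\[
\Pr\Big\{\max_{|S|=k}|T_S-n\tau_\xi|\le R_\theta(\xi)\Big\}\ge1-\alpha-4e^{-4\ell}.
\]
\end{proposition}
The proof is in Appendix~\ref{app:deletion}. The bound involves no eigenvalue, leverage, or covering number of the class.

\subsubsection{Private Release}
Set $k=\lceil36\ell/\epsilon\rceil$. Let $\Theta$ be the grid of triples with $M,\sigma\in[n]$ and $n^2\lambda\in[2n^3]$. The first stage uses the score
\begin{equation}\label{eq:score}
s(\theta)=\max_{\theta'=(M',\sigma',\lambda')\in\Theta}\frac{R_\theta(\xi)+18kM-R_{\theta'}(\xi)-18kM'}{6(M+M')}.
\end{equation}
For the second stage, let $t_S$ be $T_S$ clipped to $[-2n,2n]$ and rounded to a nearest integer by a fixed rule. For $0\le j\le k$ and integers $t$, define
\begin{equation}\label{eq:U}
U_j=\max_{|A|=j}\ \min_{S\supset A,\,|S|=k}t_S,\qquad
q(t)=\min\big(\#\{j:U_j\le t\},\ \#\{j:U_j\ge t\}\big).
\end{equation}

\begin{algorithm}[ht]
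\caption{Private covariate balancing over an arbitrary class}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Public $n,\cF,p,\kappa,\epsilon,\alpha$ and a confidential database $D$.
\STATE If $k\ge n$, return $\tilde\tau=0$ and $\tilde r=4$.
\STATE Draw $\hat\theta=(\hat M,\hat\sigma,\hat\lambda)\in\Theta$ with probability proportional to $\exp\{-\epsilon s(\theta)/6\}$.
\STATE Draw $\omega\sim\Lap(3/\epsilon)$ and set $\tilde r=\clip_{[0,4]}\big[\{R_{\hat\theta}(\xi)+6\hat M(k+\omega)+1\}/n\big]$.
\STATE Compute $q$ at $\hat\theta$. Draw an integer $\tilde t\in[-2n,2n]$ with probability proportional to $\exp\{\epsilon q(t)/6\}$.
\STATE Return the estimate $\tilde\tau=\tilde t/n$ and the half-length $\tilde r$.
\end{algorithmic}
\end{algorithm}

The half-length $\tilde r$ uses no outcomes. It can therefore serve as a private balance diagnostic, examined before the rest of the budget is spent.

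\subsection{Theoretical Guarantees}
\subsubsection{Finite-Sample Coverage and Length}
For $w\in\R^n$, write $M_w=\max(1,\|w\|_\infty)$ and $W_w=\max(1,\|w\|_2)$.

\begin{theorem}[Private inference for every class and design]\label{thm:main}
Let $\cF$ have type $(p,\kappa)$ and let $1/n\le\alpha<1$.

\textup{(i) Privacy.} Algorithm~\ref{alg} is $\epsilon$-DP.

\textup{(ii) Coverage.} Under Assumption~\ref{asmp}, $\Pr(|\tilde\tau-\tau_\xi|\le\tilde r)\ge1-\alpha-1/n$ at every design.

\textup{(iii) Length.} There is a universal constant $C$ such that, for every database, with probability at least $1-1/n$,
\begin{equation}\label{eq:oracle}
\tilde r\le\inf_{w\in\R^n}\left[\frac{I_\xi(w)+z_\alpha\|w\|_2}{n}
+\frac Cn\left\{\frac{\ell M_w}\epsilon+\Big(\frac{\ell^5\kappa^pM_w^pW_w^2}{\epsilon^2}\Big)^{1/(2+p)}\right\}\right].
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:main}. The first term in \eqref{eq:oracle} is exactly the half-length of \eqref{eq:nonprivate}. The analyst need not know which weights are good or how large they are. If $\kappa$ and $\|w\|_\infty$ are bounded, then $W_w^2=O(n)$, and the second term is $o(n^{-1/2})$ whenever $\epsilon\,n^{p/4}/\log^{5/2}n\to\infty$. The choice $p=1$ is available for every class.

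\subsubsection{Optimality at Every Design}
We next compare the procedure with an analyst who need not protect the design. For fixed $\xi$, let
\[
R^{\rm pub}_\epsilon(\xi)=\inf_T\ \sup\ \E|T-\tau_\xi|.
\]
The supremum is over all $f\in\cF$ and all outcome laws allowed by Assumption~\ref{asmp}. The infimum is over estimators that may be tailored to $\xi$ and are $\epsilon$-DP only with respect to a change in one outcome. Every $\epsilon$-DP estimator is among them. Define also
\[
\rho_\epsilon(\xi)=\frac1n\inf_{w\in\R^n}\Big\{I_\xi(w)+\|w\|_2+\frac{\|w\|_\infty}\epsilon\Big\}.
\]

\begin{theorem}[Optimality at every design]\label{thm:design}
Let $\cF$ be convex, symmetric, and closed in the topology of pointwise convergence.

\textup{(i) Public design.} For every $\xi$, $\ \rho_\epsilon(\xi)/24\le R^{\rm pub}_\epsilon(\xi)\le2\rho_\epsilon(\xi)$.

\textup{(ii) Private design.} If $\cF$ has type $(2,\kappa)$, then Algorithm~\ref{alg} with $\alpha=1/n$ satisfies, for every $\xi$ and a universal constant $C$,
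\[
\sup\ \E|\tilde\tau-\tau_\xi|\le C\kappa^{1/2}\ell^{5/4}\Big\{R^{\rm pub}_\epsilon(\xi)+\frac1{n\epsilon}\Big\}.
\]
If $n\epsilon\ge1$ and $\cF$ contains the constant effect $f(x,z)=c_0(2z-1)$ for some $c_0>0$, then $(n\epsilon)^{-1}\le12R^{\rm pub}_\epsilon(\xi)/c_0$.
\end{theorem}

The proof is in Appendix~\ref{app:design}. For classes of type 2, privacy thus changes the balancing criterion in only one way, by adding the penalty $\|w\|_\infty/\epsilon$. The criterion $\rho_\epsilon$ determines how much extreme weights should be trimmed under weak overlap, and it remains sharp when overlap fails altogether.

For illustration, suppose that treatments are drawn independently given the covariates, with propensities in $[\eta,1-\eta]$. For the true inverse probability weights, the measures $b_i-w_ia_i$ are independent and centered. Definition~\ref{def:type} then gives $\E I_\xi(w)\le\kappa(2+1/\eta)\sqrt n$. Hence the rate $n^{-1/2}+(n\epsilon)^{-1}$ holds up to logarithms for every class of type 2, whatever the form of the propensity score.

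\subsubsection{Population Risk and Minimax Optimality}\label{sec:minimax}
We now show that the dependence of \eqref{eq:oracle} on $p$ is unavoidable, even in a favorable sampling model. Let $\cX$ be the unit ball of a separable infinite-dimensional real Banach space $\BB$, and let
\[
\cF_\BB=\big\{f(x,z)=\mu_z+\beta_z(x):\ \mu_z\in\R,\ \beta_z\in\BB^*,\ |\mu_z|+\|\beta_z\|\le1\text{ for }z=0,1\big\}.
\]
Differences in covariate means are then measured in the norm of $\BB$. Call a design \emph{exactly balanced} if some $w$ has $I_\xi(w)=0$ and $1\le(2Z_i-1)w_i\le3$ for all $i$. Let $\mathcal P_n(\BB)$ contain the laws $P$ of one record for which the regression lies in $\cF_\BB$, the propensity score lies in $[1/3,2/3]$, and $n$ iid records are exactly balanced with probability at least $1-1/n$. Define
\[
R^*_{n,\epsilon}(\BB)=\inf_{T\ \epsilon\text{-DP}}\ \sup_{P\in\mathcal P_n(\BB)}\E_P|T-\tau(P)|.
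\]
In every space, the exactly balancing weights give nonprivate error $O(n^{-1/2})$ on this class. They give error $O\{n^{-1/2}+(n\epsilon)^{-1}\}$ if only the outcomes are protected.

We say that $\BB$ has martingale type $p$ if the inequality in Definition~\ref{def:type} holds for some $\kappa$ and all $\BB$-valued martingale differences, with the norm of $\BB$ on both sides. It has Rademacher type $p$ if the inequality holds for fixed vectors multiplied by independent random signs. Let $p_\BB\in[1,2]$ be the supremum of its Rademacher types.

\begin{theorem}[Upper and lower risk bounds]\label{thm:minimax}
Let $r_{n,\epsilon}(p)$ be as in \eqref{eq:rate}.

\textup{(i) Upper bound.} If $\BB$ has martingale type $p$, then $R^*_{n,\epsilon}(\BB)\le C\ell^{5/3}r_{n,\epsilon}(p)$, where $C$ depends only on the type constant.

\textup{(ii) Lower bound.} There is a universal $c>0$ such that, for every $\BB$, every $\gamma\in[0,1)$, and all sufficiently large $n$, the budget $\epsilon=n^{-\gamma}$ gives
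\[
R^*_{n,\epsilon}(\BB)\ge c\,r_{n,\epsilon}(p_\BB)/\log n .
\]
\end{theorem}

The proof is in Appendix~\ref{app:minimax}. The lower bound uses privacy only through total variation, so it also holds for $(\epsilon,\delta)$-DP with $\delta\le\epsilon$, after a change of constants.

Every space has martingale type 1. The spaces $\ell_p$ and $L_p$ with $1\le p\le2$ have martingale type $p=p_\BB$. In a space with unconditional martingale differences (a UMD space), Rademacher type $p$ implies martingale type $p$ \citep{Pisier2016}. Letting $p$ approach $p_\BB$ in part (i) therefore gives the following.

\begin{corollary}[Critical privacy budget]\label{cor:critical}
Suppose that $p_\BB=1$ or that $\BB$ is a UMD space. For $\epsilon=n^{-\gamma}$ with $0\le\gamma<1$,
\[
\lim_{n\to\infty}\frac{-\log R^*_{n,\epsilon}(\BB)}{\log n}=\min\Big\{\frac12,\ 1-\gamma,\ \frac{1+p_\BB-2\gamma}{2+p_\BB}\Big\}.
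\]
The limit equals $1/2$ exactly when $\gamma\le p_\BB/4$. It is smaller than the public-design exponent $\min(1/2,1-\gamma)$ exactly when $p_\BB/4<\gamma<1/p_\BB$.
\end{corollary}

Among these spaces, hiding the design has no polynomial cost at any budget if and only if $p_\BB=2$. At the other extreme, $\ell_1$ attains the cost $(n\epsilon)^{-2/3}$, which by Theorem~\ref{thm:main} no class exceeds by more than logarithms.

\section{Concluding Remarks}
Without privacy, small weights with small imbalance guarantee accuracy regardless of how imbalance is measured. Under privacy the choice of norm matters. For kernel and maximum-difference balancing, the full public-design accuracy survives at every design, up to logarithms. For spaces of smaller type, exact balance and strict overlap together do not prevent a polynomial loss.

Several limitations remain. The second stage solves $\binom nk$ convex programs with $k\asymp\epsilon^{-1}\log n$. We therefore report no numerical study, and we do not know whether \eqref{eq:oracle} is attainable in polynomial time. The constants and logarithmic factors have not been optimized. As with all bias-aware intervals, coverage requires the chosen class to contain the outcome regression. Finally, Theorem~\ref{thm:minimax} leaves a gap for spaces whose martingale and Rademacher type indices differ.

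\clearpage
\appendix
\begin{center}\Large\bfseries Supplementary material\end{center}

\section{Stability of balancing weights}
\subsection{Proof of Lemma~\ref{lem:smooth}}\label{app:smooth}
\begin{proof}
Define
\[
\Phi_\sigma(u)=\sup\ \E\Big\{\Big\|u+\sum_td_t\Big\|_\cF-L_\sigma\sum_t|d_t|^p\Big\},
\]
where the supremum is over the sequences in Definition~\ref{def:type}. The zero sequence gives $\Phi_\sigma(u)\ge\|u\|_\cF$. For any sequence, put $y=\kappa(\sum_t\E|d_t|^p)^{1/p}/\sigma$. The expectation is at most $\|u\|_\cF+\sigma(y-y^p)$, and $y-y^p\le1$ for all $y\ge0$. Each function under the supremum is convex and $1$-Lipschitz for $\|\cdot\|_\cF$, so $\Phi_\sigma$ is too.

For \eqref{eq:smooth2}, first run $d_1,\dots,d_m$. From each of the finitely many resulting points, continue with a sequence that nearly attains the supremum at that point, padding with zeros to a common length. The concatenation is admissible in the definition of $\Phi_\sigma(u)$. Hence $\Phi_\sigma(u)\ge\E\Phi_\sigma(u+\sum_td_t)-L_\sigma\sum_t\E|d_t|^p$.
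\end{proof}

\subsection{Shifts of the Balancing Target}
Fix $\xi$, $\theta$, and $k$, and abbreviate $\Phi=\Phi_\sigma$ and $B=B_\theta$. Let $\cM_\xi$ be the finite-dimensional space of measures supported on the at most $2n$ points $(X_i,0)$ and $(X_i,1)$. For $u\in\cM_\xi$, let $V(u)$ and $\Psi(u)\in\R^n$ be the value and the unique solution of
\begin{equation}\label{eq:shift}
\min_{w\in[-M,M]^n}\ \Phi\Big(u+\sum_{i=1}^n(b_i-w_ia_i)\Big)+\frac\lambda2\|w\|_2^2 .
\end{equation}
Then $V(0)=V_\theta(\xi)$, and $V(u)\le V(0)+|u|$ by \eqref{eq:smooth1}.

The function $\Phi$ is finite and convex on $\cM_\xi$. By the subdifferential sum and chain rules, a feasible $w$ solves \eqref{eq:shift} if and only if $\Phi$ has a subgradient $h$ at $u+\sum_i(b_i-w_ia_i)$ such that
\begin{equation}\label{eq:kkt}
\{\lambda w_i-h(a_i)\}(y-w_i)\ge0\quad\text{for all $i$ and all }y\in[-M,M].
\end{equation}
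Equivalently, $w_i=\clip_{[-M,M]}\{h(a_i)/\lambda\}$ for all $i$. The same characterization, with subgradients still taken on $\cM_\xi$, holds for \eqref{eq:weights} with $i\notin S$. Define
\[
\cK=\Big\{\sum_{i\in S}(c_ia_i-b_i):\ |S|=k,\ |c_i|\le M\Big\}.
\]
Every $u\in\cK$ has $|u|\le k(M+2)\le3kM$.

\begin{lemma}[Deletion as a shift]\label{lem:shift}
For each $S$ with $|S|=k$ there is $u_S\in\cK$ such that $\Psi(u_S)_i=w_i^S$ for $i\notin S$ and
\[
V(u_S)=\Phi(r_S)+\frac\lambda2\|\Psi(u_S)\|_2^2,\qquad\text{where }r_S=\sum_{i\notin S}(b_i-w_i^Sa_i).
\]
\end{lemma}
\begin{proof}
Let $h$ be a subgradient of $\Phi$ at $r_S$ that certifies the optimality of $w^S$. Put $c_i=\clip_{[-M,M]}\{h(a_i)/\lambda\}$ for all $i\in[n]$, including the deleted units. Then $c_i=w_i^S$ for $i\notin S$. With $u_S=\sum_{i\in S}(c_ia_i-b_i)$ we have $u_S+\sum_{i=1}^n(b_i-c_ia_i)=r_S$. The same $h$ therefore certifies that $c=\Psi(u_S)$.
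\end{proof}

\begin{lemma}[Centered perturbations]\label{lem:var}
Let $u\in\cM_\xi$ and $u'=u+\sum_td_t$, where the $d_t\in\cM_\xi$ are independent, centered, and finitely valued. Then
\[
\E\|\Psi(u')-\Psi(u)\|_2^2\le2B^2\sum_t\E(|d_t|/M)^p .
\]
\end{lemma}
\begin{proof}
Write $w=\Psi(u)$ and $w'=\Psi(u')$, and take $h$ as in \eqref{eq:kkt} at $u$. The subgradient inequality and an expansion of $\|w'\|_2^2$ give
\[
V(u')\ge V(u)+h(u'-u)+\sum_i\{\lambda w_i-h(a_i)\}(w_i'-w_i)+\frac\lambda2\|w'-w\|_2^2 .
\]
The sum is nonnegative by \eqref{eq:kkt}, and $\E h(u'-u)=0$. On the other hand, using the fixed vector $w$ in the problem for $u'$ and applying \eqref{eq:smooth2} gives $\E V(u')\le V(u)+L_\sigma\sum_t\E|d_t|^p$. Combine the two bounds and recall that $B^2=L_\sigma M^p/\lambda$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:deletion}}\label{app:deletion}
\begin{proof}
Let $\zeta_i=Y_i-f(X_i,Z_i)$. These variables are independent and centered, and each lies in an interval of length two. Thus $|\zeta_i|\le2$, and for fixed $v\in\R^n$ Hoeffding's inequality gives
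\begin{equation}\label{eq:hoeffding}
\Pr\{|v^\top\zeta|>y\|v\|_2\}\le2e^{-y^2/2}.
\end{equation}

\paragraph{Three approximations.}
Fix $u\in\cK$. First apply Lemma~\ref{lem:var} at the origin, with one increment equal to $\pm u$ with equal probabilities. It gives $\frac12\|\Psi(u)-\Psi(0)\|_2^2\le2B^2(3k)^p$, so
\begin{equation}\label{eq:net0}
\|\Psi(u)-\Psi(0)\|_2\le6Bk .
\end{equation}

Second, $u$ is a convex combination of the at most $4n+1=e^\ell$ measures $0$ and $\pm3kM\delta_{(X_i,z)}$. For $1\le m\le k$, let $\mathcal N_m$ be the set of averages of $m$ such measures, so that $\#\mathcal N_m\le e^{m\ell}$. Average $m$ independent draws from the convex combination. The centered increments satisfy $|d_t|\le6kM/m$. By Lemma~\ref{lem:var}, and since $6k/m\ge1$ and $p\le2$, some $u'\in\mathcal N_m$ has
\begin{equation}\label{eq:netm}
\|\Psi(u)-\Psi(u')\|_2^2\le2B^2m(6k/m)^p\le72B^2k^2/m .
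\end{equation}

Third, let $\cK_0\subset\cK$ consist of the measures whose coefficients $c_i$ are multiples of $M/n$. Then $\#\cK_0\le n^k(2n+1)^k\le e^{2k\ell}$. Round the $k$ coefficients of $u$ to adjacent multiples, independently and without bias. By Lemma~\ref{lem:var}, some $u_0\in\cK_0$ has $\|\Psi(u)-\Psi(u_0)\|_2^2\le2B^2k/n$. Since $\|\zeta\|_2\le2\sqrt n$,
\begin{equation}\label{eq:netfine}
|\{\Psi(u)-\Psi(u_0)\}^\top\zeta|\le3Bk .
\end{equation}
None of these choices depends on $\zeta$.

\paragraph{Chaining.}
Let $j_*=\lfloor\log_2k\rfloor+1$. For $u\in\cK_0$, set $\pi_0(u)=0$ and $\pi_{j_*}(u)=u$. For $0<j<j_*$, choose $\pi_j(u)\in\mathcal N_{2^j}$ as in \eqref{eq:netm}. By \eqref{eq:net0} and \eqref{eq:netm}, $\|\Psi(\pi_j(u))-\Psi(u)\|_2\le\sqrt{72}\,Bk2^{-j/2}$ for all $0\le j\le j_*$. Hence the link $\Psi(\pi_j(u))-\Psi(\pi_{j-1}(u))$ has norm at most $24Bk2^{-j/2}$. As $u$ varies, this link takes at most $\exp(2^{j+1}\ell)$ values. For $j=j_*$ this count follows from $k\le2^{j_*}$.

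Apply \eqref{eq:hoeffding} with $y^2=2^{j+3}\ell$ to every link at level $j$. Outside an event of probability $\sum_{j\ge1}2\exp(-2^{j+1}\ell)\le4e^{-4\ell}$, each link has inner product with $\zeta$ at most $68Bk\sqrt\ell$ in absolute value. We have $j_*\le\ell/\log2$ and $\ell^{3/2}\ge3$. Summing over the levels and adding \eqref{eq:netfine} gives
\begin{equation}\label{eq:width}
\sup_{u\in\cK}|\{\Psi(u)-\Psi(0)\}^\top\zeta|\le100Bk\ell^{3/2}.
\end{equation}
Outside a further event of probability $\alpha$, we also have $|\Psi(0)^\top\zeta|\le z_\alpha\|\Psi(0)\|_2$.

\paragraph{The error of each refitted estimate.}
Suppose that both bounds hold. Fix $S$ with $|S|=k$, and let $c=\Psi(u_S)$ be as in Lemma~\ref{lem:shift}. Then
\[
T_S-n\tau_\xi=-r_S(f)+c^\top\zeta-\sum_{i\in S}\{b_i(f)+c_i\zeta_i\}.
\]
The last sum is at most $4kM$ in absolute value, and $|r_S(f)|\le\Phi(r_S)$. By \eqref{eq:net0} and \eqref{eq:width},
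\[
|c^\top\zeta|\le z_\alpha\|c\|_2+6z_\alpha Bk+100Bk\ell^{3/2}
\le\frac\lambda2\|c\|_2^2+\frac{z_\alpha^2}{2\lambda}+105Bk\ell^{3/2},
\]
where we used $z_\alpha^2\le2\ell$ and $\ell\ge2$. Finally, $\Phi(r_S)+\lambda\|c\|_2^2/2=V(u_S)\le V(0)+3kM$. Adding these bounds gives \eqref{eq:R}.
\end{proof}

\section{Proofs of private inference and optimality at every design}
\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
Note that $k\le37\ell/\epsilon$. If $k\ge n$, all three claims are immediate once $C\ge148$. Assume that $k<n$.

\paragraph{Privacy.}
For fixed $w\in[-M,M]^n$, replacing one record changes $\sum_i(b_i-w_ia_i)$ by a measure of total absolute mass at most $4+2M\le6M$. By \eqref{eq:smooth1}, $V_\theta$ and $R_\theta$ have sensitivity at most $6M$. Each ratio in \eqref{eq:score} then has sensitivity at most one, and so does their maximum. Steps 2 and 3 are therefore each $(\epsilon/3)$-DP.

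For Step 4, fix $\hat\theta$. Enlarging $A$ cannot decrease the minimum in \eqref{eq:U}, so
\[
\min_St_S=U_0\le U_1\le\dots\le U_k=\max_St_S .
\]
Let $D$ and $D'$ differ in record $i$, and let $A$ attain $U_j(D)$ for some $j<k$. Choose $A'\supset A\cup\{i\}$ of size $j+1$. For every $S\supset A'$ we have $t_S(D)=t_S(D')$. Hence $U_j(D)\le U_{j+1}(D')$, and the same holds with $D$ and $D'$ exchanged. Each count in \eqref{eq:U} thus changes by at most one. Step 4 is $(\epsilon/3)$-DP, and composition proves (i).

\paragraph{Coverage.}
Given $\xi$, the draw $\hat\theta$ is independent of the outcomes. Proposition~\ref{prop:deletion} therefore applies conditionally on $\hat\theta$. On its event, every $t_S$ is within $R_{\hat\theta}+1/2$ of $n\tau_\xi$. The score $q$ vanishes outside $[U_0,U_k]$, and it is at least $k/2$ at $U_{\lfloor k/2\rfloor}$. Hence
\[
\Pr(\tilde t\notin[U_0,U_k])\le e^{\ell-\epsilon k/12}\le e^{-2\ell},\qquad
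\Pr(|\omega|>k)=e^{-\epsilon k/3}\le e^{-12\ell}.
\]
Outside these events, $|\tilde\tau-\tau_\xi|\le\min\{4,(R_{\hat\theta}+1)/n\}\le\tilde r$. The total failure probability is at most $\alpha+4e^{-4\ell}+e^{-2\ell}+e^{-12\ell}\le\alpha+1/n$.

\paragraph{Length.}
The score $s$ is nonnegative and vanishes at a minimizer of $R_\theta+18kM$. Since $\#\Theta=2n^5\le e^{5\ell}$, we have $\Pr\{s(\hat\theta)>k\}\le e^{5\ell-\epsilon k/6}\le e^{-\ell}$. With probability at least $1-1/n$, both $s(\hat\theta)\le k$ and $|\omega|\le k$ hold. Rearranging \eqref{eq:score} then gives
\begin{equation}\label{eq:select}
n\tilde r\le R_{\hat\theta}+12k\hat M+1\le\min_{\theta\in\Theta}(R_\theta+24kM)+1 .
\end{equation}
Fix $w\in\R^n$, and put
\[
M=\lceil M_w\rceil,\qquad W=W_w,\qquad G=(k^2\ell^3\kappa^pM^pW^2)^{1/(2+p)}\ge1 .
\]
If $M>n$ or $G>n$, the bracket in \eqref{eq:oracle} is at least $4$ for large enough $C$, and there is nothing to prove. Otherwise take $\sigma=\lceil G\rceil$, and let $\lambda$ be $z_\alpha/W+G/W^2$ rounded up to a multiple of $n^{-2}$. Since $z_\alpha\le n$, this triple $\theta$ belongs to $\Theta$. The vector $w$ is feasible in \eqref{eq:weights}, and $\|w\|_2^2/n^2\le M^2/n\le M$. Consequently,
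\[
V_\theta+\frac{z_\alpha^2}{2\lambda}\le I_\xi(w)+\sigma+\frac\lambda2\|w\|_2^2+\frac{z_\alpha W}2\le I_\xi(w)+z_\alpha W+3G+M .
\]
Moreover, $\sigma\ge G$ and $\lambda\ge G/W^2$ imply $B_\theta^2\le\kappa^pM^pW^2/G^p$, which is the inequality $k\ell^{3/2}B_\theta\le G$. By \eqref{eq:select},
\[
n\tilde r\le I_\xi(w)+z_\alpha W+108G+33kM .
\]
Now use $z_\alpha W\le z_\alpha\|w\|_2+\sqrt{2\ell}$, $M\le2M_w$, and $k\le37\ell/\epsilon$ to obtain \eqref{eq:oracle}.
\end{proof}

Let $\bar r(\xi)$ denote the right side of \eqref{eq:oracle} with $\alpha=1/n$. The error is never larger than $4$, so parts (ii) and (iii) imply
\begin{equation}\label{eq:risk}
\E|\tilde\tau-\tau_\xi|\le\bar r(\xi)+12/n .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:design}}\label{app:design}
\begin{proof}
For fixed $\xi$ and $w$, adding $\Lap\{2\|w\|_\infty/(n\epsilon)\}$ to $n^{-1}\sum_iw_iY_i$ protects the outcomes. The risk is at most $\{I_\xi(w)+\|w\|_2+2\|w\|_\infty/\epsilon\}/n$. This proves the upper bound in (i).

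The lower bound adapts the modulus argument of \citet{Donoho1994}. Write $b=\sum_ib_i$ and $f_\xi=(f(X_i,Z_i))_{i\le n}$. By symmetry of $\cF$ and norm duality,
\[
n\rho_\epsilon(\xi)=\inf_w\ \max_{f\in\cF,\ \|v\|_2\le1,\ \|v'\|_1\le1/\epsilon}\big\{b(f)+w^\top(v+v'-f_\xi)\big\}.
\]
The set $\{(b(f),f_\xi):f\in\cF\}\subset\R^{n+1}$ is convex, and it is compact by Tychonoff's theorem. The minimax theorem therefore gives
\begin{equation}\label{eq:dual}
n\rho_\epsilon(\xi)=\max\big\{b(f):\ f\in\cF,\ f_\xi=v+v',\ \|v\|_2\le1,\ \|v'\|_1\le1/\epsilon\big\}.
\end{equation}
Take a maximizer. For $y\in[-1,1]^n$, let $Q_y$ be the law of independent $\pm1$ outcomes with mean vector $y$. We have $\chi^2(Q_{v/4},Q_0)=\prod_i(1+v_i^2/16)-1\le e^{1/16}-1$, so these two laws are within $0.13$ in total variation. The laws $Q_{v/4}$ and $Q_{f_\xi/4}$ can be coupled to differ in $\|v'\|_1/8\le1/(8\epsilon)$ outcomes on average. The outputs of a private estimator under $Q_0$ and $Q_{f_\xi/4}$ are thus within $0.13+1/8<1/3$ in total variation. The regressions $0$ and $f/4$ lie in $\cF$, and their effects differ by $\rho_\epsilon(\xi)/4$. Under one of them, the error is at least $\rho_\epsilon(\xi)/8$ with probability at least $1/3$. This proves (i).

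For $p=2$, the last term in braces in \eqref{eq:oracle} is
\[
\kappa^{1/2}\ell^{5/4}(W_wM_w/\epsilon)^{1/2}\le\kappa^{1/2}\ell^{5/4}(W_w+M_w/\epsilon).
\]
Together with $z_\alpha\le\sqrt{2\ell}$, this gives $\bar r(\xi)\le C\kappa^{1/2}\ell^{5/4}\{\rho_\epsilon(\xi)+(n\epsilon)^{-1}\}$. Part (i) and \eqref{eq:risk} now prove the risk bound in (ii). For the last claim, the function $c_0(2z-1)/(n\epsilon)$ is feasible in \eqref{eq:dual} with $v=0$. Hence $\rho_\epsilon(\xi)\ge2c_0/(n\epsilon)$.
\end{proof}

\section{Proofs of population risk and minimax optimality}\label{app:minimax}
\subsection{Upper Bound}
\begin{proof}[Proof of Theorem~\ref{thm:minimax}(i)]
Let $u_z$ be the restriction of $u\in\cM$ to arm $z$. Then
\[
\|u\|_{\cF_\BB}=\sum_{z=0,1}\max\Big\{|u_z(\cX)|,\ \Big\|\int x\,du_z\Big\|\Big\}.
\]
Each of the four quantities inside is the norm of a linear image of $u$ in $\BB$ or in $\R\subset\BB$, and it is at most $|u|$. If $\BB$ has martingale type $p$ with constant $\kappa$, then $\cF_\BB$ therefore has type $(p,4\kappa)$. The objective in \eqref{eq:weights} is continuous in the covariates and its minimizer is unique, so Algorithm~\ref{alg} is measurable.

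On an exactly balanced design, apply \eqref{eq:risk} with $I_\xi(w)=0$, $M_w\le3$, and $W_w\le3\sqrt n$. The conditional risk is at most $C\ell^{5/3}r_{n,\epsilon}(p)$. The other designs contribute at most $4/n$, and $\E|\tau_\xi-\tau(P)|\le2/\sqrt n$.
\end{proof}

\subsection{A Matching Lower Bound under Strict Overlap}
We use the theorem of \citet{Maurey1976} in the following form. If $\BB$ is infinite-dimensional and $p=p_\BB$, then for every $g$ there are $v_1,\dots,v_g\in\BB$ such that
\begin{equation}\label{eq:MP}
\tfrac12\|y\|_p\le\Big\|\sum_{j=1}^gy_jv_j\Big\|\le\|y\|_p\qquad(y\in\R^g).
\end{equation}
For $\BB=\ell_p$ these are the coordinate vectors. We also need a standard extrapolation measure.

\begin{lemma}[Moment matching]\label{lem:moment}
Let $J\ge2$ be an integer, let $\Lambda>0$, and put $\eta=\Lambda/J^2$. There is a finitely supported signed measure $\nu$ on $[\eta,\Lambda]$, with total absolute mass at most $9$, such that $\int d\nu=1$ and $\int x^r\,d\nu=0$ for $1\le r\le J$.
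\end{lemma}
\begin{proof}
Transfer the Chebyshev polynomial of degree $J$ to $[\eta,\Lambda]$, and take its $J+1$ extremal points as nodes. Give each node the value at zero of its Lagrange basis polynomial. Then $\nu$ evaluates every polynomial of degree at most $J$ at zero. Its masses alternate in sign, as do the values $\pm1$ of the Chebyshev polynomial at the nodes. The total absolute mass is thus the absolute value of that polynomial at zero. With $y=(\Lambda+\eta)/(\Lambda-\eta)$, this is at most
$(y+\sqrt{y^2-1})^J=\{(J+1)/(J-1)\}^J\le9$.
\end{proof}

The construction has $g$ groups. Group $j$ contains many \emph{inner} units at small multiples of $v_j$ and a few \emph{outer} units at $v_j$. The inner units make exact balance possible, and the outer units carry the treatment effect. Moment matching makes the outer units uninformative on their own. The effect is then visible only in a weak association between the inner outcomes and the number of outer units, which a private estimator cannot detect.

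\begin{proof}[Proof of Theorem~\ref{thm:minimax}(ii)]
Write $p=p_\BB$, and let $n$ be large throughout.

\paragraph{The first two terms.}
Let $X=0$, let $Z$ be a fair coin, and let $Y\in\{\pm1\}$ have conditional mean $y(2Z-1)$ for a constant $y$. With probability at least $1-1/n$, both arm sizes $n_z$ are at least $n/3$, and the weights $\pm n/n_z$ balance the sample exactly. These laws thus belong to $\mathcal P_n(\BB)$. Compare $y=0$ with $y=\{n^{-1/2}+(n\epsilon)^{-1}\}/4$. The two-point argument after \eqref{eq:dual}, applied conditionally on the design, gives
\[
R^*_{n,\epsilon}(\BB)\ge\{n^{-1/2}+(n\epsilon)^{-1}\}/12 .
\]
If $\gamma\ge1/p$, the third term of \eqref{eq:rate} is at most the second, and we are done. Assume from now on that $\gamma<1/p$.

\paragraph{The distributions.}
Set
\[
g=\big\lfloor(n/\epsilon^2)^{p/(2+p)}\big\rfloor,\qquad m=\frac ng,\qquad h=\frac{g^{1/p-1}}4,
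\]
\[
J=\lceil3\log_2n\rceil,\qquad\Lambda=\frac J{22},\qquad\eta=\frac\Lambda{J^2}=\frac1{22J},\qquad\varrho=\frac{4J}m .
\]
Because $0\le\gamma<1/p$, both $g$ and $m$ grow like positive powers of $n$. In particular, $\varrho<1$. We also have
\begin{equation}\label{eq:g}
\epsilon\,g^{1/p+1/2}\le\sqrt n .
\end{equation}
Take $v_1,\dots,v_g$ from \eqref{eq:MP}. For any signs $s_1,\dots,s_g$, H\"older's inequality gives $|\sum_jy_jhs_j|\le\|y\|_p/4$. By the Hahn--Banach theorem, there is $\beta\in\BB^*$ with $\|\beta\|\le1/2$ and $\beta(v_j)=hs_j$ for all $j$.

Give each group a state $x_j\in[\eta,\Lambda]\cup\{\star\}$, and define an intensity measure on records as follows. At each of the two inner points $\pm\varrho v_j$, both arms have intensity $m$. At the outer point $v_j$, the treated intensity is $x_j$ and the control intensity is $x_j+\eta$. If $x_j=\star$, both outer intensities are zero. Outcomes are $\pm1$, with mean $\beta(X)$ under treatment and mean zero under control. The total intensity $N$ satisfies $4n\le N\le4n+3\Lambda g=\{4+o(1)\}n$. Let $P$ be the intensity measure divided by $N$. Its regression lies in $\cF_\BB$, and its propensity score lies in $[1/3,1/2]$.

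\paragraph{Exact balance.}
Consider $n$ iid records from $P$. By Chernoff's bound, each of the $4g$ combinations of an inner point and an arm has $\{1+o(1)\}m/4$ records, simultaneously with probability $1-o(1/n)$. The number of outer records in a group is binomial with mean at most $\Lambda$. It exceeds $J$ with probability at most $(e\Lambda/J)^J\le n^{-3}$. Thus all these bounds hold with probability at least $1-1/n$, uniformly in the states and signs.

On this event, fix a group $j$ and an arm $z$. Let $n_\pm$ count the records of both arms at $\pm\varrho v_j$, and let $n'\le J$ count the outer records of arm $1-z$. Give weight one to each outer record of arm $z$. Among the records of arm $z$ at $\pm\varrho v_j$, share equally the total weight
\[
n_\pm+\frac{n'}2\Big(1\pm\frac1\varrho\Big).
\]
These weights reproduce both the size and the covariate sum of the whole group. Since $n_\pm=\{1+o(1)\}m/2$ and $n'/(2\varrho)\le m/8$, each inner weight lies between $3/2-o(1)$ and $5/2+o(1)$. Multiplying by $2z-1$ gives exactly balancing weights. Hence $P\in\mathcal P_n(\BB)$ for all states and signs.

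\paragraph{Two priors with separated effects.}
Take $\nu$ from Lemma~\ref{lem:moment}, and put $\bar\nu=\nu-\delta_\star$. Its total absolute mass $K$ lies in $[2,10]$. Draw the states independently, with $\Pr(x_j=x)=|\bar\nu(\{x\})|/K$, and let $\varsigma(x)$ be the sign of $\bar\nu(\{x\})$. The prior $\Pi_\pm$ sets $s_j=\pm\varsigma(x_j)$. The inner points cancel in $\tau(P)=\E_P\beta(X)$, so under $\Pi_\pm$,
\[
\pm\tau(P)=\frac hN\sum_{j:\,x_j\ne\star}\varsigma(x_j)(2x_j+\eta).
\]
The $g$ groups make independent contributions to this sum. Each is bounded by $3\Lambda$ and has mean $K^{-1}\int(2x+\eta)\,d\nu=\eta/K$. By Chebyshev's inequality, the sum is at least $g\eta/(2K)$ with probability $1-O(J^4/g)$. Since $N\le5n$, with probability $1-o(1)$ under $\Pi_\pm$,
\begin{equation}\label{eq:sep}
\pm\tau(P)\ge\Delta:=\frac{hg\eta}{100n}=\frac{g^{1/p}}{8800\,Jn}.
\end{equation}

\paragraph{Reduction to Poisson sampling.}
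Let $T$ be any $\epsilon$-DP estimator on $n$ records. Given a finite multiset of records, pad it to size $n$ with copies of a fixed record if necessary. Then apply $T$ to a uniformly random ordered selection of $n$ of its members. Let $\psi\in[0,1]$ be the probability that the result is positive, viewed as a function of the multiset.

Adding one record changes $\psi$ by at most $\epsilon$. Indeed, if the multiset had fewer than $n$ members, the new record replaces one padding record. Otherwise, whenever the new record is selected, exchange it for a uniformly chosen unselected old record. This couples the two selections so that they differ in at most one position.

Now draw the multiset from the Poisson process with the intensity above. With probability $1-o(1)$ it has at least $n$ members, and given this event the selected records are iid from $P$. Under either prior, the Poisson data of the $g$ groups are independent. Let $\mathsf P_\pm$ be the law of the data in one group.

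\paragraph{Comparison within a group.}
For signed measures on data, write $\|\cdot\|_1$ for the total absolute mass. Let $Q^\pm$ be the law of the inner data when $\beta(v_j)=\pm h$. It does not depend on the state. The inner data contain $2m$ treated outcomes on average, each with mean $\varrho h$ or $-\varrho h$. The Kullback--Leibler divergence of $Q^\pm$ from the law with fair outcomes is thus at most $2m\varrho^2h^2$. Pinsker's inequality gives
\begin{equation}\label{eq:inner}
\|Q^+-Q^-\|_1\le4\varrho h\sqrt m=16Jh/\sqrt m .
\end{equation}

The outer data are four counts, one for each arm and outcome. Let $H_x^\pm$ be their law in state $x$ when $\beta(v_j)=\pm h$. Thus $H_\star^\pm=\delta_0$ is the law of no outer records. Let $H$ be the law of a Poisson$(\eta)$ number of controls with fair outcomes and no treated records. For $x\ne\star$, the compound Poisson formula gives the convolution series
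\[
H_x^\pm=H*\sum_{r\ge0}\frac{x^r}{r!}(\pi^\pm-2\delta_0)^{*r}.
\]
Here $\pi^\pm$ is the sum of two probability laws on count vectors, those of a single outer control and of a single outer treated record. In particular, $\|\pi^\pm-2\delta_0\|_1=4$. Integration against $\nu$ removes the terms $1\le r\le J$. Since $4e\Lambda/J\le1/2$,
\begin{equation}\label{eq:outer}
\Big\|\int H_x^\pm\,d\bar\nu(x)-(H-\delta_0)\Big\|_1\le9\sum_{r>J}\frac{(4\Lambda)^r}{r!}\le9\sum_{r>J}2^{-r}\le\frac9{n^3}.
\end{equation}
Changing the prior reverses the sign $s_j$ in every state. Therefore
\[
\mathsf P_+-\mathsf P_-=\frac1K\int\big(Q^+\otimes H_x^+-Q^-\otimes H_x^-\big)\,d\bar\nu(x)
=\frac1K(Q^+-Q^-)\otimes(H-\delta_0)+\mathsf E,
\]
where $\|\mathsf E\|_1\le9/n^3$ by \eqref{eq:outer} and $K\ge2$.

\paragraph{Conclusion.}
Fix the data of all other groups and the inner data of this group. The law $H$ adds $\eta$ records on average, so $|\int\psi\,d(H-\delta_0)|\le\epsilon\eta$. Switching one group from $\mathsf P_+$ to $\mathsf P_-$ therefore changes $\E\psi$ by at most $\epsilon\eta\|Q^+-Q^-\|_1/K+9/n^3$. Switch the groups one at a time. By \eqref{eq:inner} and \eqref{eq:g},
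\[
|\E_{\Pi_+}\psi-\E_{\Pi_-}\psi|\le g\cdot\frac{\epsilon}{44J}\cdot\frac{16Jh}{\sqrt m}+\frac{9g}{n^3}
=\frac{\epsilon\,g^{1/p+1/2}}{11\sqrt n}+o(1)\le\frac1{11}+o(1).
\]
For $n$ iid records, it follows that $\Pr_{\Pi_+}(T\le0)+\Pr_{\Pi_-}(T>0)\ge10/11-o(1)$. By \eqref{eq:sep}, under one of the priors $|T-\tau(P)|\ge\Delta$ with probability at least $1/3$. Both priors are supported on $\mathcal P_n(\BB)$, so
\[
R^*_{n,\epsilon}(\BB)\ge\frac\Delta3\ge\frac c{n\log n}\Big(\frac n{\epsilon^2}\Big)^{1/(2+p)} .
\]
Combining this with the bound for the first two terms completes the proof.
\end{proof}

\end{document}
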